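\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\tran}{^\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Limits of Off-Line Aggregation for Systems of Systems with Scalar Coordination Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of systems with convex piecewise quadratic costs, scalar coordination parameters and a fixed number of coupling constraints can be coordinated in time linear in the size of the local value functions. This paper studies how far that size can be reduced off-line when an excess cost $\eps$ is tolerated. The subsystem considered is a group of scalar units with convex costs and total capacity one. Its marginal costs are bounded and depend affinely on a fixed number $d$ of bounded on-line parameters.

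It is shown that any description from which the group can be assigned an $\eps$-optimal set point needs $\Omega(\eps^{-\gamma_d})$ bits in the worst case, where $\gamma_d=2(d+1)(d+2)/(d^2+8d+8)$. For $d\ge2$ this is attained, up to logarithmic factors, by a smaller group of units with linear costs. For $d=1$ the optimal exponent lies between $12/17$ and $8/11$. For every $d\ge1$ it is smaller than the exponent $2(d+1)/(d+4)$ obtained by uniform approximation of the value function.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} technical systems are often organized in layers. Generators form a microgrid, microgrids form a distribution system, and each layer presents itself to the next as one subsystem with one set point. The coordinator of such a System of Systems (SoS) need not know every device, but it must know enough to choose the set points well.

Novoselnik, Spudi\'c and Baoti\'c \cite{NSB} proposed a model predictive control scheme for SoS with scalar coordination parameters. Each local problem is solved off-line by parametric optimization \cite{BMDP}. On-line, slices of the local value functions are assembled into a continuous quadratic knapsack problem, which takes linear time for a fixed number of coupling constraints, cf.\ \cite{Brucker,MT}. Since the solver is already linear, the natural next step is to shorten its input: to accept an excess cost $\eps$ and replace a large group of units, off-line, by a short description.

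The standard way is to approximate the value function uniformly. If the marginal costs depend affinely on $d$ parameters, such as fuel tariffs, the dual function of the group is a restriction of the support function of a zonoid in $\RR^{d+2}$. For zonoids, $\eps^{-2(d+1)/(d+4)}$ terms are necessary and sufficient up to constants \cite{BLM,Mat,Siegel}. Li, Lin and Woodruff \cite{LLW} obtained the same exponent for arbitrary bit strings. These lower bounds concern function values, whereas a coordinator only needs near-minimizers. Less is known about that task. The closest work we are aware of is by Andoni et al.\ \cite{ABLMW}, who give lower bounds of order up to $\eps^{-1/2}$ for minimizing a regularized hinge loss from a sketch. The opposite direction of communication, from a fully informed coordinator to the agents, is studied in \cite{CLRRW}.

The main contributions of the paper are:
\begin{itemize}
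\item A lower bound of $\Omega(\eps^{-\gamma_d})$ bits is proved for every fixed $d\ge1$, with no restriction on computation. The hard groups have rational data with small denominators. Their supply curves have long plateaus, on which a wrong set point has a first-order cost.
\item A reduced knapsack problem is constructed whose size matches the bound up to logarithms for $d\ge2$. For $d=1$ a gap remains, but the construction still improves the exponent $4/5$ to $8/11$.
\item The lower bound is extended to finding multipliers for $m\ge2$ coupling constraints with priced imbalance. No matching upper bound is claimed for that problem.
\end{itemize}

Several tools are borrowed. The lower bound uses a variant of Alexander's inequality \cite{Alexander}, in the spectral manner of \cite{Chazelle}. The upper bound combines halving along a matching \cite{MWW} with partial coloring \cite{LM}. It also uses a Fourier estimate of the kind introduced by Roth \cite{Roth} and now called the high--low method \cite{GSW,CPZ}. Lattice configurations are a familiar obstruction in that theory, and they motivate our hard instance.

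Section~\ref{sec:setup} defines the problem and states the results. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} describes the reduction method. A microgrid is discussed in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes. Two Fourier estimates are proved in the Appendix.

\section{Problem Setup}
\label{sec:setup}

Consider a subsystem that is itself a \emph{group} of finitely many units. Its value function is
\begin{equation}
\label{eq:group}
\begin{aligned}
J^\star(\Phi,\Theta)=\min_x\;&\textstyle\sum_i \big[J_i(x_i)+(g_i\tran\Phi)x_i\big],\\
\text{s.t. }\;&0\le x_i\le u_i,\quad\textstyle\sum_i x_i=\Theta,
\end{aligned}
\end{equation}
where $\Theta\in[0,1]$ is the coordination parameter and $\Phi\in[0,1]^d$ becomes known on-line. For quadratic $J_i$ this is the knapsack problem of \cite{NSB} with parametric linear costs. All groups are normalized as follows.

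\begin{assumption}
\label{as:norm}
$\sum_iu_i=1$, $g_i\in[-1,1]^d$, and each $J_i$ is convex and $1$-Lipschitz with $J_i(0)=0$.
\end{assumption}

Throughout, $d\ge1$ is fixed, $m:=d+1$, and $\eps$ is sufficiently small in terms of $d$. Constants hidden in $\lesssim$, $\asymp$, $\mc O$ and $\Omega$ depend only on $d$.

\subsection*{Coordination problem}

The rest of the SoS is represented by a closed proper convex function $R$ with domain in $[0,1]$. The coordinator solves
\begin{equation}
\label{eq:coord}
\min_\Theta\; J^\star(\Phi,\Theta)+R(\Theta).
\end{equation}
An \emph{$\eps$-summary} consists of two maps. The encoder assigns to each group a bit string of a fixed length. The decoder receives the string, $\Phi$ and $R$, and must return a $\Theta$ whose cost in \eqref{eq:coord} is within $\eps$ of the minimum. Both maps are deterministic and otherwise arbitrary.

\subsection*{Supply function}

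Let $\mu$ be the sum over $i$ of the images of Lebesgue measure on $[0,u_i]$ under $x\mapsto(g_i,J_i'(x))$. It is a probability measure on $\mc H:=[-1,1]^m$, and a unit with linear cost is an atom of $\mu$. For $h=(g,c)$ and $p=(\Phi,\lambda)$ put
\begin{equation*}
\ell_h(p):=\lambda-c-g\tran\Phi.
\end{equation*}
The supply and the profit of the group at the price $\lambda$ are
\begin{equation*}
S(p):=\mu\{h:\ell_h(p)\ge0\},\quad F(p):=\textstyle\int\max\{\ell_h(p),0\}\dd\mu.
\end{equation*}
The function $F(\Phi,\cdot)$ is the convex conjugate of $J^\star(\Phi,\cdot)$, and $S(\Phi,\cdot)$ is its right derivative. Hence the loss from producing $\Theta$ at the price $\lambda$ is
\begin{equation}
\label{eq:loss}
\begin{aligned}
\Gamma(p,\Theta)&:=J^\star(\Phi,\Theta)-\lambda\Theta+F(p)\\
&\phantom{:}=\max_{\lambda'\in\RR}\int_\lambda^{\lambda'}\big(\Theta-S(\Phi,t)\big)\dd t.
\end{aligned}
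\end{equation}
A group of units with linear costs, with loss function $\wt\Gamma$, is an \emph{$\eps$-surrogate} of the given group if
\begin{equation}
\label{eq:surrogate}
\wt\Gamma(p,\Theta)=0\;\Rightarrow\;\Gamma(p,\Theta)\le\eps
\end{equation}
for all $p\in[0,1]^d\times\RR$ and $\Theta\in[0,1]$.

\begin{remark}
\label{rem:use}
Suppose $\Theta$ solves \eqref{eq:coord} for the surrogate. The surrogate's value function is Lipschitz on $[0,1]$, so there is a $\lambda$ with $\wt\Gamma(p,\Theta)=0$ and $-\lambda\in\partial R(\Theta)$. By \eqref{eq:surrogate}, $\Theta$ is $\eps$-optimal for the original group. If several groups are replaced in a linearly coupled problem, the same multiplier argument shows that their tolerances add. Each group then distributes its set point by solving \eqref{eq:group} locally.
\end{remark}

\subsection*{Main results}

Define
\begin{equation}
\label{eq:gamma}
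\gamma_d:=\frac{2(d+1)(d+2)}{d^2+8d+8},\quad\text{so}\quad
\frac1{\gamma_d}=\frac{m+1}{2m}+\frac2{m+1}.
\end{equation}

\begin{theorem}
\label{th:lower}
For $d\ge1$, every $\eps$-summary has length $\Omega(\eps^{-\gamma_d})$. This holds even if $R(\Theta)=-\lambda\Theta$ with $\lambda\in[0,1]$, the group has $\mc O(\eps^{-\gamma_d})$ units with linear costs, and the decoder knows all data except the capacities $u_i$.
\end{theorem}

\begin{theorem}
\label{th:upper}
Let $\bar\gamma_d:=\gamma_d$ for $d\ge2$ and $\bar\gamma_1:=8/11$. Every group satisfying Assumption~\ref{as:norm} has an $\eps$-surrogate with $\mc O(\eps^{-\bar\gamma_d}\log^7(1/\eps))$ units, each described by $\mc O(\log(1/\eps))$ bits. In particular, there is an $\eps$-summary of length $\mc O(\eps^{-\bar\gamma_d}\log^8(1/\eps))$.
\end{theorem}

\section{Lower Bound}
\label{sec:lower}

\subsection{Rational units and rational prices}

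The units $h$ and the test points $p$ are taken from one set of rational points. For $\eta,\delta\in(0,1)$ put
\begin{equation*}
Q:=\big(6^m/(\eta^2\delta)\big)^{m/(m+1)}.
\end{equation*}
Let $\mc N$ consist of the points of $\mc H$ whose coordinates have a common denominator at most $Q$. Then $|\mc N|\le3^mQ^{m+1}$. Call a point of $\mc H$ \emph{good} if it is within $\eta\delta$ of $\mc N$ in the maximum norm, and \emph{bad} otherwise.

\begin{lemma}
\label{lem:dirichlet}
The bad points have volume at most $\eta$.
\end{lemma}
\begin{proof}
By Dirichlet's approximation theorem, each $h\in\mc H$ is within $q^{-1}Q^{-1/m}$ of a point with denominator $q\le Q$. After clipping its coordinates, this point lies in $\mc H$. If $q\ge\eta Q/6^m$, the distance is at most $\eta\delta$. Each smaller $q$ accounts for a volume of at most $(3q)^m(2q^{-1}Q^{-1/m})^m=6^m/Q$.
\end{proof}

For two points $p_j,p_j'$ write
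\begin{equation}
\label{eq:Dj}
D_j(h):=\mathbf 1[\ell_h(p_j)\ge0]-\mathbf 1[\ell_h(p_j')\ge0].
\end{equation}

\begin{lemma}
\label{lem:singular}
There is an $\eta$, depending only on $d$, such that for all small $\delta$ the following holds. There are $k\asymp\delta^{-m}$ pairs $p_j,p_j'\in\mc N\cap[0,1/m]^m$ for which the matrix $D=(D_j(h))_{j\le k,\,h\in\mc N}$ has at least $k/2$ singular values $\gtrsim\delta^{(1-m)/2}$.
\end{lemma}
\begin{proof}
Until $\eta\le1/4$ is fixed below, no constant depends on it. Pack $\lfloor1/(5m\delta)\rfloor^m$ grid blocks of side $5\delta$ into $[0,1/m]^m$. In each block consider the cubes $[\delta,2\delta]^m$ and $[3\delta,4\delta]^m$, measured from its corner. By Lemma~\ref{lem:dirichlet}, at most $\eta\delta^{-m}$ blocks have an entirely bad cube. For small $\eta$ this leaves $k\asymp\delta^{-m}$ blocks. In each of them choose $p_j,p_j'\in\mc N$ within $\delta/4$ of the respective cubes. The $2k$ points are $\delta/2$-separated.

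Define $A:\RR^k\to L^2(\mc H)$ by $A\alpha=\sum_j\alpha_jD_j$. Lemma~\ref{lem:alexander} in the Appendix gives a constant $c_1>0$ with
\begin{equation*}
\|A\alpha\|^2\ge c_1\delta\|\alpha\|^2.
\end{equation*}
Let $\pi(h)$ be a point of $\mc N$ nearest to $h$ in the maximum norm, with ties broken in a fixed order. Put $(\wt A\alpha)(h)=\sum_j\alpha_jD_j(\pi(h))$ for good $h$, and $(\wt A\alpha)(h)=0$ for bad $h$.

For good $h$, the values $D_j(h)$ and $D_j(\pi(h))$ differ only if $|\ell_h|\le m\eta\delta$ at $p_j$ or $p_j'$. Such $h$ have volume $\lesssim\eta\delta$. Also, $\sum_jD_j(h)^2\lesssim\delta^{1-m}$ for every $h$, since a hyperplane meets $\lesssim\delta^{1-m}$ blocks. The Hilbert--Schmidt norm therefore satisfies
\begin{equation*}
\|A-\wt A\|_{\mathrm{HS}}^2\lesssim k\eta\delta+\eta\delta^{1-m}\lesssim\eta\delta k.
\end{equation*}
Fix $\eta$ so that the left side is at most $c_1\delta k/8$. Then at most $k/2$ singular values of $A-\wt A$ exceed $\frac12\sqrt{c_1\delta}$. Hence $\|\wt A\alpha\|^2\ge\frac14c_1\delta\|\alpha\|^2$ on a subspace of dimension at least $k/2$.

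The good points with a given $\pi(h)$ have volume at most $\delta^m$. Thus $\|\wt A\alpha\|^2\le\delta^m\|D\tran\alpha\|^2$, and the claim follows.
\end{proof}

\subsection{Single coupling constraint}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take the data of Lemma~\ref{lem:singular} and put
\begin{equation*}
n:=|\mc N|\lesssim\delta^{-m},\qquad r:=\tfrac12Q^{-2}\asymp\delta^{2m/(m+1)}.
\end{equation*}
For $z\in[0,1]^{\mc N}$ form the group with an atom of mass $z_h/n$ at each $h\in\mc N$. Place the remaining mass at $(g,c)=(0,1)$, where it supplies nothing at prices below $1$. Denote the functions of this group by $S_z$, $F_z$ and $\Gamma_z$.

Let $p=(\Phi,t)$ be one of the $2k$ test points. If $p$ and $h$ have denominators $q$ and $q'$, then $\ell_h(p)$ is an integer multiple of $1/(qq')$. So either $\ell_h(p)\ge0$ or $\ell_h(p)\le-2r$. It follows that $S_z(\Phi,\cdot)$ is constant on $[t,t+2r)$. With $p^\circ:=(\Phi,t+r)$, formula \eqref{eq:loss} gives
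\begin{equation*}
\Gamma_z(p^\circ,\Theta)\ge r\,|\Theta-S_z(p)|.
\end{equation*}
If $z$ and $z'$ receive the same string, the decoder returns the same $\Theta$ for both at $p^\circ$. Consequently,
\begin{equation}
\label{eq:close}
|S_z(p)-S_{z'}(p)|\le2\eps/r
\end{equation}
at every test point, and $\|D(z-z')\|_\infty\le4\eps n/r$.

Let $k'=\lceil k/2\rceil$, and let the rows of $\Pi$ be the first $k'$ left singular vectors of $D$. The volume of the zonotope $\Pi D[0,1]^{\mc N}\subset\RR^{k'}$ is the sum of the absolute values of the maximal minors of $\Pi D$. By the Cauchy--Binet formula, it is at least the product of the first $k'$ singular values. Its $k'$-th root is thus $\gtrsim\delta^{(1-m)/2}$.

The vectors $z$ with a common string are mapped into a Euclidean ball of radius $4\sqrt k\,\eps n/r$. The $k'$-th root of the volume of this ball is $\lesssim\eps n/r$. Hence at least $2^{k'}$ strings are needed if $\eps$ is below a small constant times
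\begin{equation*}
\frac rn\,\delta^{(1-m)/2}\gtrsim\delta^{\frac{2m}{m+1}+\frac{m+1}2}=\delta^{m/\gamma_d}.
\end{equation*}
Choose $\delta$ as a large constant times $\eps^{\gamma_d/m}$. Then $k'\asymp\eps^{-\gamma_d}$ and $n\lesssim\eps^{-\gamma_d}$.
\end{proof}

\begin{corollary}
\label{cor:units}
For $d\ge1$, some group needs $\Omega(\eps^{-\gamma_d}/\log(1/\eps))$ units in every $\eps$-surrogate, even if the surrogate has real-valued data.
\end{corollary}
\begin{proof}
Suppose $K$ units always suffice. We may assume $K\le\eps^{-2}$. Round their positions to accuracy $\eps$ and their masses to accuracy $\eps/K$, which takes $\mc O(K\log(1/\eps))$ bits. Given $\Phi$ and $\lambda\in[0,1]$, return the supply $\Theta$ of the rounded group. The pair $(\lambda,\Theta)$ is within $\mc O(\eps)$ of a pair at which $\wt\Gamma=0$. Since $\Gamma$ is uniformly Lipschitz for bounded $\lambda$, the loss is $\mc O(\eps)$, and Theorem~\ref{th:lower} applies.
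\end{proof}

\subsection{Multiple coupling constraints}

Now drop the parameter $\Phi$ and couple the units by $Bx=b$, with $m$ rows and columns $B_i\in[-1,1]^m$. Let an imbalance be traded with an external grid at the cost $\|Bx-b\|_1$. The dual problem is to maximize
\begin{equation*}
\phi_b(p)=b\tran p-\textstyle\sum_i\max_{x_i\in[0,u_i]}\big[p\tran B_ix_i-J_i(x_i)\big]
\end{equation*}
over the multipliers $p\in[-1,1]^m$.

\begin{corollary}
\label{cor:multi}
Let $m\ge2$, with $u_i$ and $J_i$ as in Assumption~\ref{as:norm}. A string from which an $\eps$-maximizer of $\phi_b$ can be decoded for every $b\in[-1,1]^m$ needs $\Omega(\eps^{-\gamma_{m-1}})$ bits in the worst case.
\end{corollary}
\begin{proof}
Use the groups above with $B_i=(-g_i,1)$, so that $\phi_b=b\tran p-F_z$. It suffices to prove \eqref{eq:close}. Let $z,z'$ share a string, and let $\phi_b,\phi_b'$ be their dual functions. Both $F_z$ and $F_{z'}$ are differentiable at $p^\circ$. Let $b$ be the mean of the two gradients, so that $p^\circ$ maximizes $\phi_b+\phi_b'$. The decoded multiplier is $\eps$-optimal for both functions, hence
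\begin{equation*}
\max\phi_b+\max\phi_b'\le\phi_b(p^\circ)+\phi_b'(p^\circ)+2\eps.
\end{equation*}
Each function increases by $\frac r2|S_z(p)-S_{z'}(p)|$ when the last coordinate of $p^\circ$ is moved by $r$ in a suitable direction. This gives \eqref{eq:close}.
\end{proof}

\section{Reduction Method}
\label{sec:upper}

The surrogate is obtained by repeatedly moving mass between nearby atoms. An error in the supply is cheap where the supply curve is steep, and the following quantity measures this. Fix $\Phi$ and a bounded open interval $I$ with left half $I^-$ and right half $I^+$. Let $\tau_I(t)$ be the distance from $t$ to $\RR\setminus I$, and put
\begin{equation}
\label{eq:Delta}
\Delta_\mu(I):=\int\tau_I(c+g\tran\Phi)\dd\mu=\int_{I^+}S-\int_{I^-}S.
\end{equation}
The equality is checked on a single atom. Integrals of supply functions are always taken in the price, at fixed $\Phi$.

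\begin{lemma}
\label{lem:relative}
Let a group with linear costs have supply $\wt S$. If $\int_I|\wt S-S|\le\eps+\frac12\Delta_\mu(I)$ for all $\Phi$ and $I$, then it is a $2\eps$-surrogate.
\end{lemma}
\begin{proof}
Let $\wt\Gamma(p,\Theta)=0$ and let $\lambda'$ attain the maximum in \eqref{eq:loss}. Suppose $\lambda'>\lambda$, the case $\lambda'<\lambda$ being symmetric. On $I=(\lambda,\lambda')$ we have $S\le\Theta\le\wt S$. Thus $\Gamma=\int_I(\Theta-S)\le\int_I|\wt S-S|$, while $\Delta_\mu(I)\le\int_{I^-}(\Theta-S)\le\Gamma$. Hence $\Gamma\le\eps+\Gamma/2$.
\end{proof}

Two known results are needed.

\begin{proposition}[see {\cite[Ch.~4]{YC}}]
\label{prop:paths}
Let $Z$ be a subset of a closed cube of side $w$ in $\RR^m$, defined by polynomial equations and inequalities. There is a $\kappa$, depending only on $m$ and on their number and degrees, such that $Z$ has at most $\kappa$ connected components, and any two points of one component are joined in $Z$ by a curve of length at most $\kappa w$.
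\end{proposition}

\begin{proposition}[see \cite{LM}]
\label{prop:LM}
Let $v_j\in\RR^k$ and $t_j\ge0$ be finitely many vectors and numbers with $\sum_j\exp(-t_j^2/16)\le k/16$. There is an $x\in[-1,1]^k$ with at least $k/2$ coordinates equal to $\pm1$ and $|v_j\tran x|\le t_j\|v_j\|$ for all $j$.
\end{proposition}

In \cite{LM} the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

\subsection{Matching of the units}

Let $h_1,\ldots,h_n\in\mc H$ be distinct, with $n$ large. Put
\begin{equation*}
\mc P:=[0,1]^d\times[-m,m],\quad N_r(p):=\#\{i:|\ell_{h_i}(p)|\le r\}.
\end{equation*}
The \emph{sign pattern} of $p$ is the vector $(\mathbf 1[\ell_{h_i}(p)\ge0])_i$. The point $p$ \emph{splits} a pair of atoms if their entries differ. The next lemma says that, outside a small set of points, few pairs are split wherever the supply curve is flat.

\begin{lemma}
\label{lem:matching}
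There are a dyadic $w\asymp n^{-1/m}$ and $k\ge n/4$ disjoint pairs of atoms with the following properties. The number $\chi(p)$ of pairs split by $p\in\mc P$ satisfies
\begin{equation}
\label{eq:coarse}
\chi(p)\le N_{mw}(p).
\end{equation}
For each $0<r\le w$ there is a function $e_r\ge0$ with
\begin{equation}
\label{eq:fine}
\chi(p)\lesssim(w/r)N_{mr}(p)+e_r(p),
\end{equation}
and for every $r$-separated set $X\subset\mc P$,
\begin{equation}
\label{eq:l2}
\textstyle\sum_{p\in X}e_r(p)^2\lesssim nw^2r^{-m-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $V(h)$ be the vector of all monomials in $h$ of degree at most $2m$. Process the half-open dyadic cubes in order of increasing side, starting at a level where each contains at most one atom. For a cube $E$ of side $w_E$, let $\mc A_E$ index its unmatched atoms, and put
\begin{equation*}
Z_E:=\Big\{h\in\overline E: V(h)=\sum_{i\in\mc A_E}y_iV(h_i)\text{ with }\|y\|\le1\Big\}.
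\end{equation*}
This set contains the unmatched atoms of $E$. It is the preimage of a possibly degenerate ellipsoid under $V$, so Proposition~\ref{prop:paths} applies with a $\kappa$ that depends only on $m$.

Match atoms lying in the same component of $Z_E$ until at most $\kappa$ remain. Join each pair by a curve in $Z_E$ of length at most $\kappa w_E$. By induction, $|\mc A_E|\le2^m\kappa$. Stop after the smallest side $w$ with $\kappa(3/w)^m\le n/2$. At most $n/2$ atoms remain unmatched. Within a pair, the values $\ell_h(p)$ differ by at most $mw$, which proves \eqref{eq:coarse}.

Let $\sigma_E$ be the total arc length measure of the curves chosen at $E$. Its mass is $\lesssim w_E$. Since the ellipsoid is convex,
\begin{equation*}
\textstyle\int V\dd\sigma_E=\sum_{i\in\mc A_E}y_{E,i}V(h_i),\qquad|y_{E,i}|\lesssim w_E.
\end{equation*}
Subtract from $\sigma_E$ the point masses $y_{E,i}$ at $h_i$, and call the result $\omega_E$. It has total variation $\lesssim w_E$ and annihilates the polynomials of degree at most $2m$. Put $\sigma=\sum_E\sigma_E$ and $\omega=\sum_E\omega_E$.

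Fix a smooth $\psi\ge0$, supported in $[-2,2]$, with $\psi\ge1$ on $[-1,1]$. Define
\begin{equation}
\label{eq:T}
T_r\omega(p):=\frac1r\int\psi\big(\ell_h(p)/r\big)\dd\omega(h).
\end{equation}
If $p$ splits a pair, then $\ell_h(p)$ vanishes somewhere on its curve. Either $|\ell_h(p)|\le r$ on the whole curve, or this holds on an arc of length at least $r/\sqrt m$. Hence
\begin{equation*}
\chi(p)\le N_r(p)+\sqrt m\,T_r\sigma(p).
\end{equation*}
Each atom lies in one cube per level, so $\sum_E|y_{E,i}|\lesssim w$. Therefore $T_r\sigma\lesssim(w/r)N_{2r}+|T_r\omega|$, which is \eqref{eq:fine} with $e_r=|T_r\omega|$.

At most $n$ cubes of any side $w'$ have $\omega_E\ne0$. By Lemma~\ref{lem:highlow} in the Appendix, they contribute $\lesssim w'\sqrt n\,r^{-(m+1)/2}$ to the $\ell^2(X)$ norm of $T_r\omega$. Summing over dyadic $w'\le w$ gives \eqref{eq:l2}.
\end{proof}

\subsection{One reduction step}

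Put $\beta:=1/\bar\gamma_d$ and $\theta:=1+1/m-\beta$. Then $\theta=1/8$ for $m=2$, and $\theta=(m-1)^2/(2m(m+1))$ for $m\ge3$.

\begin{proposition}
\label{prop:step}
Let a probability measure $\mu$ on $\mc H$ have $n$ atoms with masses in $[\nu,2\nu)$, where $n$ is sufficiently large. Mass can be redistributed among them so that at least $n/16$ disappear and the new supply $S'$ satisfies
\begin{equation}
\label{eq:step}
\int_I|S'-S|\lesssim\big(n^{-\beta}+n^{-\theta}\Delta_\mu(I)\big)\log^2n
\end{equation}
for all $\Phi$ and $I$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:matching}. Put $L=\log n$ and $r_0=n^{-2/(m+1)}$, and note that $\nu\le1/n$.

\emph{Anchors.} We select at most $k/32$ points of $\mc P$ at which the supply will be kept exact. Any $s$ atoms have $\mc O(s^m)$ sign patterns. Take a random sample of $s\asymp n^{1/m}$ atoms, small enough to have at most $k/64$ patterns. By a union bound over pairs of full patterns, some sample distinguishes every two of them that differ in more than $CnL/s$ entries, for a constant $C$. Choose one anchor for each sample pattern that occurs in $\mc P$.

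Next, for each dyadic $r\in[r_0,w]$, consider the set of $p\in\mc P$ with
\begin{equation}
\label{eq:exceptional}
e_r(p)>C'\sqrt L\,w\,r^{-(m+1)/2}.
\end{equation}
Add a maximal $r$-separated subset of it to the anchors. By \eqref{eq:l2}, for a large constant $C'$ these subsets have at most $k/64$ points in total.

Let $v(p)$ be the smaller of $\chi(p)$ and the least Hamming distance between the patterns of $p$ and of an anchor. The first anchors give
\begin{equation}
\label{eq:v1}
v(p)\lesssim Lnw.
\end{equation}
A point satisfying \eqref{eq:exceptional} is within $r$ of an anchor, so it has $v(p)\le N_{mr}(p)$. For other points use \eqref{eq:fine}. In both cases, for dyadic $r\in[r_0,w]$,
\begin{equation}
\label{eq:v2}
v(p)\lesssim(w/r)N_{mr}(p)+Lnw\,(r_0/r)^{(m+1)/2}.
\end{equation}

\emph{Redistribution.} In pair $j$, transfer $x_j$ times the mass of the lighter atom from it to the other atom, where $x_j\in[-1,1]$. All masses stay nonnegative, and $S'(p)-S(p)=a(p)\tran x$. The vector $a(p)$ depends only on the sign pattern of $p$. Its entries are at most $2\nu$ in absolute value and vanish on unsplit pairs.

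Apply Proposition~\ref{prop:LM} with threshold $0$ for the vectors of the anchors. Use a large constant times $\sqrt L$ as the threshold for all $\mc O(n^{2m})$ vectors $a(p)$ and $a(p)-a(p')$. After replacing $x$ by $-x$ if necessary, at least $k/4\ge n/16$ coordinates equal $1$, and as many atoms disappear. Moreover,
\begin{equation}
\label{eq:pointwise}
|S'(p)-S(p)|\lesssim\nu\sqrt{L\,v(p)},\qquad p\in\mc P.
\end{equation}

\emph{Integration.} We may assume $I\subset(-m,m)$, since $S'=S$ for $|\lambda|>m$ and $\Delta_\mu$ is monotone under inclusion. Write $\Delta=\Delta_\mu(I)$. By \eqref{eq:v1} and \eqref{eq:pointwise}, the part of $I$ where $\tau_I\le4mr_0$ contributes $\lesssim Lr_0\sqrt{w/n}$.

The rest of $I$ is covered by $\mc O(L)$ layers
\begin{equation*}
I_r:=\{t:2mr\le\tau_I(t)<4mr\}
\end{equation*}
with dyadic $r\in(r_0,1]$. Each has length $\lesssim r$. Put $r'=\min\{r,w\}$. An atom counted by $N_{mr'}$ somewhere on $I_r$ has $\tau_I(c+g\tran\Phi)\ge mr$. By \eqref{eq:Delta} there are at most $\Delta/(\nu mr)$ such atoms, and each is counted on a set of length at most $2mr'$. Therefore
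\begin{equation*}
\int_{I_r}(w/r')N_{mr'}\le\frac{2w\Delta}{\nu r}.
\end{equation*}
Use \eqref{eq:v2} if $r\le w$ and \eqref{eq:coarse} if $r>w$. With \eqref{eq:pointwise}, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:layer}
\int_{I_r}|S'-S|\lesssim L\sqrt{\frac wn}\Big(\sqrt\Delta+r\,(r_0/r)^{(m+1)/4}\Big),
\end{equation}
where the last term is present only for $r\le w$.

If $m\ge3$, that term is at most $r_0$, and $r_0\sqrt{w/n}\asymp n^{-1/\gamma_d}$ by \eqref{eq:gamma}. If $m=2$, both that term and $r_0$ are $\lesssim w^{1/4}r_0^{3/4}\asymp n^{-5/8}$, while $\sqrt{w/n}\asymp n^{-3/4}$. In both cases the contribution is $\lesssim Ln^{-\beta}$. Finally,
\begin{equation*}
\sqrt{w\Delta/n}\asymp\sqrt{n^{-\beta}\cdot n^{-\theta}\Delta}\le n^{-\beta}+n^{-\theta}\Delta.
\end{equation*}
Summing over the layers proves \eqref{eq:step}.
\end{proof}

\subsection{Repeated reduction}

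\begin{proof}[Proof of Theorem~\ref{th:upper}]
Now put $L=\log(1/\eps)$. Round $\mu$ to a grid $\mc G\subset\mc H$ of mesh at most $\eps$, with $|\mc G|\lesssim\eps^{-m}$. The supply $S_0$ of the resulting measure $\mu_0$ satisfies $\int_\RR|S_0-S|\le m\eps$.

Choose an integer $j_0\lesssim L$ with $2^{-j_0}|\mc G|\le\eps$. Sort the atoms of mass at least $2^{-j_0}$ into the mass classes $[2^{-j},2^{1-j})$, $0\le j\le j_0$. Put $K=(L^3/\eps)^{1/\beta}$. While some class has more than $K$ atoms, apply Proposition~\ref{prop:step} to a largest class and sort again.

For each integer $a$, only $\mc O(L)$ steps have $n\in[2^a,2^{a+1})$. Indeed, at the first such step the classes contain $\mc O(L2^a)$ atoms in total. This number never increases, and each such step lowers it by at least $2^a/16$.

Write the bound \eqref{eq:step} for the step from $\mu_l$ to $\mu_{l+1}$ as $\delta_l+\eta_l\Delta_{\mu_l}(I)$. Summing geometric series gives
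\begin{equation*}
\textstyle\sum_l\delta_l\lesssim L^3K^{-\beta}=\eps,\qquad\sum_l\eta_l\lesssim L^3K^{-\theta}.
\end{equation*}
Since $\theta>0$, the second sum is at most $1/4$ for small $\eps$. Let $\rho_l=\int_I|S_l-S|$. By \eqref{eq:Delta}, $\Delta_{\mu_l}(I)\le\Delta_\mu(I)+\rho_l$, so
\begin{equation*}
\rho_{l+1}\le(1+\eta_l)\rho_l+\delta_l+\eta_l\Delta_\mu(I).
\end{equation*}
As $\frac14e^{1/4}<\frac12$, the final error is at most $\mc O(\eps)+\frac12\Delta_\mu(I)$.

Lastly, round all masses down to multiples of $2^{-j_0}$ and give the remainder to one grid point. This moves mass at most $\eps$ and adds $\mc O(\eps)$ to the error. There remain $\mc O(LK)$ atoms, each described by $\mc O(L)$ bits. Since $\bar\gamma_d<2$, we have $LK\le\eps^{-\bar\gamma_d}L^7$. Lemma~\ref{lem:relative} and Remark~\ref{rem:use} complete the proof, after $\eps$ is rescaled by a constant.
\end{proof}

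\begin{remark}
The two proofs meet at the same scale. The plateaus of the hard instance have length of order $n^{-2/(m+1)}$, which is the radius $r_0$ in Proposition~\ref{prop:step}. For $m\ge3$, \eqref{eq:layer} shows that longer plateaus do no additional harm. For $m=2$ its last term grows with $r$, and this causes the gap between $12/17$ and $8/11$.
\end{remark}

\section{Illustrative Example}
\label{sec:example}

Consider a microgrid of combined heat and power units, as in \cite{NSB}, but with static costs. Let unit $i$ have electrical efficiency $\eta_{\mathrm e,i}$ and thermal efficiency $\eta_{\mathrm h,i}$. If gas is bought at the tariff $\Phi_1$ and heat is sold at the tariff $\Phi_2$, then before normalization
\begin{equation*}
g_i\tran\Phi=(\Phi_1-\eta_{\mathrm h,i}\Phi_2)/\eta_{\mathrm e,i}.
\end{equation*}
The coordination parameter is the electrical output of the microgrid, and $d=2$. By Theorem~\ref{th:upper}, a microgrid of any size can be replaced by $\eps^{-6/7}$ virtual units, up to logarithmic factors. The same virtual units serve for all tariffs in a bounded range, and they enter the algorithms of \cite{NSB} as ordinary knapsack variables.

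Table~\ref{tab:exponents} lists the proved exponents. By Corollary~\ref{cor:multi}, the lower bound in its first row also applies to the multipliers of two balances, such as heat and power, with general bounded coefficients.

\begin{table}[h]
\centering
\caption{Exponent of $1/\eps$ in the description length}
\label{tab:exponents}
\begin{tabular}{cccc}
\hline
$d$ & Theorem~\ref{th:lower} & Theorem~\ref{th:upper} & Uniform approximation\\
\hline
1 & $12/17$ & $8/11$ & $4/5$\\
2 & $6/7$ & $6/7$ & $1$\\
3 & $40/41$ & $40/41$ & $8/7$\\
4 & $15/14$ & $15/14$ & $5/4$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

For a normalized group of convex scalar units whose marginal costs depend affinely on $d\ge2$ parameters, $\eps$-optimal coordination requires $\eps^{-\gamma_d}$ bits in the worst case, up to logarithmic factors. A reduced knapsack problem attains this size, so no other form of off-line description can be substantially shorter.

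The results concern description length rather than the running time of an arbitrary decoder. The exact exponent remains open for $d=1$, and for the problem with several coupling constraints.

\section*{Appendix}

The Fourier transform is $\hat\omega(\xi)=\int e^{-2\pi\mathrm i\,\xi\tran h}\dd\omega(h)$. The first lemma is a form of Alexander's inequality \cite{Alexander} for hyperplanes of bounded slope, proved by Ingham's method \cite{Ingham}.

\begin{lemma}
\label{lem:alexander}
If the $2k$ points $p_j,p_j'\in[0,1/m]^m$ are $\delta/2$-separated, then the functions \eqref{eq:Dj} satisfy
\begin{equation*}
\textstyle\int_{\mc H}\big(\sum_j\alpha_jD_j\big)^2\gtrsim\delta\|\alpha\|^2,\qquad\alpha\in\RR^k.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\zeta$ have mass $\alpha_j$ at $p_j$ and $-\alpha_j$ at $p_j'$, and put $G=\sum_j\alpha_jD_j$. For $g\in[-1,1]^d$, the function $G(g,\cdot)$ vanishes outside $[-1,1]$. Its derivative is minus the image of $\zeta$ under $(\Phi,\lambda)\mapsto\lambda-g\tran\Phi$. Apply Plancherel's theorem in $c$, with frequency $t$, and substitute $\xi=(\xi',t)=(-tg,t)$. This gives
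\begin{equation*}
\int_{\mc H}G^2=\frac1{4\pi^2}\int_{\|\xi'\|_\infty\le|t|}|\hat\zeta(\xi)|^2\,|t|^{-m-1}\dd\xi.
\end{equation*}
The region contains the ball of radius $\rho$ around $\xi_0=(0,2\rho)$, on which $t\le3\rho$. Fix a smooth nonzero $f$ with $0\le f\le1$, supported in the unit ball. Expanding the square, with $p,p'$ ranging over the $2k$ points, gives
\begin{multline*}
\int f\Big(\frac{\xi-\xi_0}\rho\Big)|\hat\zeta|^2\dd\xi\\
\ge2\rho^m\|\alpha\|^2\Big(\hat f(0)-\max_p\sum_{p'\ne p}|\hat f(\rho(p-p'))|\Big).
\end{multline*}
Since $\hat f$ decays rapidly, the bracket is at least $\hat f(0)/2$ when $\rho\delta$ is a large constant. Then $\int_{\mc H}G^2\gtrsim\rho^{-1}\|\alpha\|^2$.
\end{proof}

\begin{lemma}
\label{lem:highlow}
Let $\omega=\sum_E\omega_E$, where $E$ ranges over at most $n$ distinct dyadic cubes of side $w$ in $[-2,2]^m$. Suppose that each $\omega_E$ is supported in $\overline E$, has total variation $\lesssim1$, and annihilates the polynomials of degree at most $2m$. Then for $0<r\le1$ and every $r$-separated $X\subset\mc P$, the function \eqref{eq:T} satisfies
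\begin{equation*}
\textstyle\sum_{p\in X}|T_r\omega(p)|^2\lesssim nr^{-m-1}.
\end{equation*}
\end{lemma}
\begin{proof}
The open balls of radius $r/2$ around the points of $X$ are disjoint and lie in $\mc U=[-1,2]^d\times\RR$. The Sobolev inequality on these balls gives
\begin{equation*}
\sum_{p\in X}|T_r\omega(p)|^2\lesssim r^{-m}\sum_{|\alpha|\le m}\int_{\mc U}\big|r^{|\alpha|}\partial^\alpha T_r\omega\big|^2.
\end{equation*}
Each $r^{|\alpha|}\partial^\alpha T_r\omega$ has the form \eqref{eq:T}, with $\psi$ replaced by a derivative and $\omega$ multiplied by a monomial in $-g$ of degree at most $m$. It therefore suffices to prove $\int_{\mc U}|T_r\omega|^2\lesssim n/r$ for a fixed smooth compactly supported $\psi$, assuming only that each $\omega_E$ annihilates the polynomials of degree less than $m$.

For $\rho>0$,
\begin{equation*}
\int e^{-\pi\|\xi\|^2/\rho^2}|\hat\omega|^2\dd\xi=\rho^m\iint e^{-\pi\rho^2\|h-h'\|^2}\dd\omega\dd\omega.
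\end{equation*}
A pair of cubes $E,E'$ contributes
\begin{equation*}
\lesssim\min\{1,\rho w\}^m\big(1+\rho\operatorname{dist}(E,E')\big)^{-m-1}
\end{equation*}
to the double integral. For $\rho w\ge1$ this is the decay of the Gaussian. For $\rho w<1$, first subtract its Taylor polynomial of degree $m-1$ on $E$. The sum of these bounds over $E'$ is $\lesssim1$, so
\begin{equation}
\label{eq:energy}
\int_{\|\xi\|\le\rho}|\hat\omega|^2\dd\xi\lesssim n\rho^m.
\end{equation}

The Fourier transform of $T_r\omega(\Phi,\cdot)$ at frequency $t$ is $\hat\psi(rt)\,\hat\omega(t\Phi,t)$. Substitute $\xi=(t\Phi,t)$, so that $\dd\Phi\dd t=|t|^{-d}\dd\xi$ and $|t|\asymp\|\xi\|$. Plancherel's theorem and \eqref{eq:energy} give
\begin{align*}
\int_{\mc U}|T_r\omega|^2&\lesssim\int\frac{|\hat\omega(\xi)|^2}{\|\xi\|^d(1+r\|\xi\|)^2}\dd\xi\\
&\lesssim n\sum_{j\in\mathbb Z}\frac{2^j}{(1+r2^j)^2}\lesssim\frac nr.\qedhere
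\end{align*}
\end{proof}

\begin{thebibliography}{99}
\bibitem{NSB} B.~Novoselnik, V.~Spudi\'c, and M.~Baoti\'c, ``Parametric optimization based MPC for systems of systems with affine coordination constraints,'' arXiv:1804.01377, 2018.
\bibitem{BMDP} A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol.~38, 2002.
\bibitem{Brucker} P.~Brucker, ``An $O(n)$ algorithm for quadratic knapsack problems,'' \emph{Oper. Res. Lett.}, vol.~3, 1984.
\bibitem{MT} N.~Megiddo and A.~Tamir, ``Linear time algorithms for some separable quadratic programming problems,'' \emph{Oper. Res. Lett.}, vol.~13, 1993.
\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Math.}, vol.~162, 1989.
\bibitem{Mat} J.~Matou\v{s}ek, ``Improved upper bounds for approximation by zonotopes,'' \emph{Acta Math.}, vol.~177, 1996.
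\bibitem{Siegel} J.~W. Siegel, ``Optimal approximation of zonoids and uniform approximation by shallow neural networks,'' arXiv:2307.15285, 2023.
\bibitem{LLW} Y.~Li, H.~Lin, and D.~P. Woodruff, ``The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines,'' in \emph{Proc. SODA}, 2023.
\bibitem{ABLMW} A.~Andoni, C.~Burns, Y.~Li, S.~Mahabadi, and D.~P. Woodruff, ``Streaming complexity of SVMs,'' in \emph{Proc. APPROX/RANDOM}, 2020.
\bibitem{CLRRW} R.~Cummings, K.~Ligett, J.~Radhakrishnan, A.~Roth, and Z.~S. Wu, ``Coordination complexity: Small information coordinating large populations,'' arXiv:1508.03735, 2015.
\bibitem{Alexander} R.~Alexander, ``Geometric methods in the study of irregularities of distribution,'' \emph{Combinatorica}, vol.~10, 1990.
\bibitem{Chazelle} B.~Chazelle, ``A spectral approach to lower bounds with applications to geometric searching,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
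\bibitem{MWW} J.~Matou\v{s}ek, E.~Welzl, and L.~Wernisch, ``Discrepancy and approximations for bounded VC-dimension,'' \emph{Combinatorica}, vol.~13, 1993.
\bibitem{LM} S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, 2015.
\bibitem{Roth} K.~F. Roth, ``On a problem of Heilbronn, II,'' \emph{Proc. London Math. Soc.}, vol.~25, 1972.
\bibitem{GSW} L.~Guth, N.~Solomon, and H.~Wang, ``Incidence estimates for well spaced tubes,'' \emph{Geom. Funct. Anal.}, vol.~29, 2019.
\bibitem{CPZ} A.~Cohen, C.~Pohoata, and D.~Zakharov, ``Lower bounds for incidences,'' arXiv:2409.07658, 2024.
\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics, vol.~1834. Springer, 2004.
\bibitem{Ingham} A.~E. Ingham, ``Some trigonometrical inequalities with applications to the theory of series,'' \emph{Math. Z.}, vol.~41, 1936.
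\end{thebibliography}

\end{document}
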